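\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\baselinestretch}{1.15}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{rem}[lem]{Remark}
\newtheorem{defn}[lem]{Definition}
\newtheorem{assum}[lem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\bf E}}
\newcommand{\N}{{\bf N}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cC}{{\cal C}}
\newcommand{\NEP}{{\bf NEP}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\fin}{\hfill\rule{.25cm}{.25cm}\medskip}

\title{The Amount of Randomization in $\eps$-Nash Equilibria of a Multi-player Nonzero-sum Dynkin Game in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

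\begin{abstract}
Hamad\`ene, Hassani and Morlais proved that an $N$-player Dynkin game has $\eps$-Nash equilibria in pure strategies if no player gains by joining another one who stops alone. We let $m\geq1$ of these inequalities fail by at most $\delta$, and we ask at how many dates, on average, the players must then randomize. No randomization is needed if $\eps>\delta$. Now let the payoffs lie in $[-1,1]$ and satisfy a condition at infinity which covers finite horizon and discounted games, and let $\eps$ be at most a small multiple of $\min(\delta,1/N)$. For two players the worst-case answer is of order $\delta/\eps$. For $N\geq3$ it is of order $\max(\delta/\eps,\eps^{-1/2})$, up to a factor $\sqrt{\log(1/\eps)}$, if $m\leq2$, and of order $1/\eps$ if $m\geq3$. Without normalization of the payoffs, three players and one relaxed inequality exclude any bound in terms of $\delta$ and $\eps$, for every $\eps<\delta$. The lower bounds come from two explicit deterministic games with finite horizon.
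\end{abstract}
{\bf AMS Classification subjects}: 91A55 ; 91A15 ; 91A06 ; 60G40.
\medskip

\noindent{\bf Keywords}: Nonzero-sum game ; Dynkin game ; Randomized stopping time ; Nash equilibrium point ; Lower bound.

\section{Introduction}

In the game of Dynkin (1969), two players with opposite interests watch a random sequence and decide when to stop it. They are never allowed to stop at the same date, and ordinary stopping times are enough to play $\eps$-optimally. Once simultaneous stops are possible, the players may have to randomize. With randomized strategies, zero-sum games have a value (Rosenberg et al 2001), and $\eps$-Nash equilibrium points ($\eps$-\NEP\ for short) exist for two players (Shmaya and Solan 2004). Recently Simon et al (2026) obtained them for three players, and for any number of players when the filtration is conditionally atomless.

Another line of work looks for conditions under which randomization can be avoided. Suppose that the game ends at the first date $t$ at which some of the $N$ players stop, and that player $i$ then receives $X^{i,I}_t$, where $I$ is the coalition of those who stop. Continuing Hamad\`ene and Hassani (2014), Hamad\`ene, Hassani and Morlais (2022) construct a pure $\eps$-\NEP\ for every $\eps>0$ under the assumption
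\[
{\bf (A)}\qquad X^{i,\{i,j\}}_t\leq X^{i,\{j\}}_t\quad\mbox{for all }i\neq j\mbox{ and all }t.
\]
They observe that without (A) such an equilibrium may or may not exist.

Our purpose is to measure how much of their theorem survives a small failure of (A). We allow $m$ of the $N(N-1)$ inequalities to fail by at most $\delta\leq 1$, and we count the expected number of dates at which somebody tosses a coin. For $\eps>\delta$ their theorem still provides a pure $\eps$-\NEP. One may then hope that a few coins are enough for $\eps=\delta/2$, or for any fixed ratio $\eps/\delta$. We show that this depends on the number of players.

Let the payoffs lie in $[-1,1]$ and satisfy the condition at infinity (H) of Section 2, which holds for finite horizon and for discounted games. For $m\geq 1$ and $\eps\leq c\min(\delta,1/N)$, where $c>0$ is an absolute constant, the number of random dates needed in the worst case is:

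(i) of order $\delta/\eps$ if $N=2$ ;

(ii) of order $\max(\delta/\eps,\eps^{-1/2})$, up to a factor $\sqrt{\log(1/\eps)}$, if $N\geq3$ and $m\leq2$ ;

(iii) of order $1/\eps$ if $N\geq3$ and $m\geq3$.
\medskip

\noindent In case (iii) the smallness of $\delta$ is of no help, since $1/\eps$ is also the order for games which satisfy no inequality at all. The exponent $1/2$ in case (ii) is caused by the payoffs of coalitions of three players, which play no role under (A). Moreover the change occurs exactly at $\eps=\delta$: for $N\geq3$, $m=1$ and any fixed ratio $\eps/\delta<1$, the number of random dates needed tends to infinity as $\delta\to0$.

The randomness required by equilibria has been studied for finitely repeated games (Budinich and Fortnow 2011; Hub\'a\v cek et al 2015), where it is compared with the number of repetitions. For finite games, sampling yields $\eps$-equilibria whose supports are logarithmic in the number of pure strategies (Lipton et al 2003). Here the bounds depend neither on the horizon nor on the filtration, and we do not know of earlier lower bounds of this kind for Dynkin games. Three ideas are borrowed. Chaining approximate one-period equilibria whose stopping probability is bounded from below goes back to Solan and Vieille (2001). The index count in Lemma \ref{oneperiod} is of the type used by G\"ul et al (1993). The cyclic pattern of our first example recalls the game of Flesch et al (1997).

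The plan is the following. Section 2 contains the model and the hypotheses. Section 3 describes a backward scheme. In Section 4 we deduce the upper bounds and we treat games which do not satisfy (H). Section 5 presents the two examples which give the lower bounds, and ends with the main result (Theorem \ref{main}).

\section{The problem and the relaxed hypotheses}

We are given a probability space $(\Omega,\cF,{\bf P})$ with a filtration $(\cF_t)_{t\in\N}$ which generates $\cF$, and we write $\E_t=\E[\,\cdot\,|\cF_t]$. The set of players is $\cJ=\{1,\dots,N\}$, $N\geq2$. For $i\in\cJ$ and $\emptyset\neq I\subseteq\cJ$, the process $(X^{i,I}_t)_{t\in\N}$ is adapted. If nobody ever stops, player $i$ receives a random variable $\xi^i$. Unless otherwise stated, \emph{all these payoffs lie in $[-1,1]$ and $0<\delta\leq1$}. When we speak of \emph{integrable payoffs}, we only require that $\xi^i$ and $\sup_t|X^{i,I}_t|$ be integrable and that $\delta>0$.

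A strategy of player $i$ is an adapted $[0,1]$-valued process $x^i$. If the game reaches date $t$, she stops with probability $x^i_t$, and the coins of the players are independent. Pure strategies, i.e., stopping times, correspond to $\{0,1\}$-valued processes. Playing $x^i$ amounts to drawing $u$ uniformly in $(0,1)$ and using the stopping time
\begin{equation}\label{quantile}
\tau(u)=\inf\Big\{t:\ 1-\prod_{s\leq t}(1-x^i_s)\geq u\Big\}
\end{equation}
(see Solan et al 2012). For a profile $x=(x^i)_{i\in\cJ}$, we denote by $\gamma_i(x)$ the expected payoff of player $i$, and by
\[
S_t=\prod_{s<t}\prod_{i\in\cJ}(1-x^i_s)
\]
the probability, given $\cF$, that the game reaches date $t$.

\begin{defn}
The regret of player $i$ is $\sup_y\gamma_i(y,x^{-i})-\gamma_i(x)$, and $x$ is an $\eps$-\NEP\ if all regrets are at most $\eps$. Date $t$ is random if $0<x^i_t<1$ for some $i$. The cost of $x$ is the expected number of random dates reached by the game:
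\[
\cC(x)=\E\Big[\sum_{t\geq0}S_t\,1_{\{x_t\notin\{0,1\}^N\}}\Big].
\]
\end{defn}

By (\ref{quantile}), it is enough to consider pure deviations $y$. A pure profile has cost $0$.

\begin{assum}
${\bf (A_{m,\delta})}$: There is a set $V$ of at most $m$ ordered pairs of distinct players such that, for all $i\neq j$ and $t\in\N$,
\[
X^{i,\{i,j\}}_t\leq X^{i,\{j\}}_t+\delta\,1_{\{(i,j)\in V\}},\quad{\bf P}\mbox{-a.s.}
\]
{\bf (H)}: For all $i$, $\ \limsup_{t\to\infty}X^{i,\{i\}}_t\leq\xi^i$, ${\bf P}$-a.s.
\end{assum}

Condition (H) is the one of Hamad\`ene and Hassani (2014). The quantity we study is
\[
\kappa_{N,m}(\delta,\eps)=\sup\ \inf\{\cC(x):\ x\mbox{ is an $\eps$-\NEP}\},
\]
where the supremum runs over all filtered spaces and all $N$-player games with payoffs in $[-1,1]$ which satisfy $(A_{m,\delta})$ and (H). Our starting point is the following result.

\begin{theorem}[Hamad\`ene, Hassani and Morlais 2022]\label{hhm}
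A game with integrable payoffs which satisfies (A) has a pure $\eps$-\NEP\ for every $\eps>0$.
\end{theorem}

\begin{cor}\label{pure}
A game with integrable payoffs which satisfies $(A_{m,\delta})$ has a pure $\eps$-\NEP\ for every $\eps>\delta$.
\end{cor}
\pf Replace each $X^{i,\{i,j\}}_t$ by $X^{i,\{i,j\}}_t\wedge X^{i,\{j\}}_t$. The new game satisfies (A), and every payoff has decreased by an amount in $[0,\delta]$. Hence an $(\eps-\delta)$-\NEP\ of the new game is an $\eps$-\NEP\ of the original one. \fin

\section{A backward scheme and its properties}

The scheme is designed so that the game ends with probability at least of order $h$ at every random date. Fix $0<\eta\leq\delta$. The value of $h\leq1/4$ depends on which of the following cases holds.
\medskip

\noindent{\bf Case 1}: $(A_{2,\delta})$ holds, and $X^{i,I\cup\{i\}}_t\leq X^{i,I}_t+\delta$ for all $t$, $i$ and $I\neq\emptyset$. We put $h=\eta/(4\delta)$. Every two-player game satisfying $(A_{m,\delta})$ is in this case.

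\noindent{\bf Case 2}: $(A_{2,\delta})$ holds. We put $h=\frac14\min(\eta/\delta,\sqrt\eta)$.

\noindent{\bf Case 3}: No inequality is assumed. We put $h=\eta/4$.
\medskip

We begin with a single period. Let $(X^{i,I})$ be a table of numbers satisfying the conditions of the case under consideration. We complete it with arbitrary continuation payoffs $X^{i,\emptyset}\in[-1,1]$. For $x\in\mathbb R^N$ and $I\subseteq\cJ\setminus\{i\}$ let $w^i_I(x)=\prod_{j\in I}x^j\prod_{j\notin I\cup\{i\}}(1-x^j)$, and set
\[
Y^i(x)=\sum_{I\not\ni i}w^i_I(x)X^{i,I\cup\{i\}},\qquad Z^i(x)=\sum_{I\not\ni i}w^i_I(x)X^{i,I},\qquad D^i=Y^i-Z^i .
\]
Thus $Y^i$ and $Z^i$ are the payoffs from stopping and from continuing. They do not depend on $x^i$. We write $|x|=\sum_ix^i$, and we call $x\in[0,1]^N$ \emph{stable} if for every $i$
\begin{equation}\label{stable}
x^i<1\ \Rightarrow\ D^i(x)\leq\eta,\qquad\qquad x^i>0\ \Rightarrow\ D^i(x)\geq-\eta .
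\end{equation}

\begin{lem}\label{oneperiod}
There is a stable $x$ such that $x=0$ or $|x|\geq h$. It can be chosen as a Borel function of the table.
\end{lem}
\pf Let $K=\{i:D^i(0)>0\}$. If $K=\emptyset$ then $x=0$ is stable, so assume $K\neq\emptyset$. Put $B^i=D^i+\eta$ for $i\in K$ and $B^i=D^i-\eta$ for $i\notin K$. Let $\Phi(x)$ be the projection of $x+B(x)$ on $[0,1]^N$. A point of the cube is fixed by $\Phi$ if and only if $B^i(x)\leq0$ whenever $x^i<1$ and $B^i(x)\geq0$ whenever $x^i>0$. Fixed points are therefore stable, and they exist by Brouwer's theorem.

In Case 3, a fixed point with $|x|<h$ would satisfy $B^i(x)\geq\eta-2|x|>0$ for $i\in K$, hence $x^i=1$, which is absurd.

Consider Cases 1 and 2. If some $j\in K$ is not the second component of a pair in $V$, then the vector in which $j$ alone stops, with probability $1$, is stable. So we may assume $|K|\leq2$. Suppose that all fixed points satisfy $|x|<h$, and let $\bar x$ be one of them. The probability that two players or more stop is at most $|\bar x|^2/2$. Hence for $i\notin K$,
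\[
D^i(\bar x)\leq\delta|\bar x|<\eta\ \mbox{ in Case 1},\qquad D^i(\bar x)\leq\delta|\bar x|+|\bar x|^2<\eta\ \mbox{ in Case 2}.
\]
Thus $B^i(\bar x)<0$ and $\bar x^i=0$ for $i\notin K$. For $i\in K$ we have $B^i(\bar x)\leq0<B^i(0)$, so $\bar x^j>0$ for some other $j\in K$. It follows that $K$ has two elements, say $K=\{1,2\}$, that $\bar x^1,\bar x^2\in(0,1)$, and that $B^1(\bar x)=B^2(\bar x)=0$.

On the plane $\{x^i=0,\ i\geq3\}$, $B^1$ is an affine function of $x^2$ which is positive at $0$ and vanishes at $\bar x^2$. Its slope is some $-\alpha_1<0$. In the same way $B^2$ has a slope $-\alpha_2<0$ in $x^1$. Consequently $\bar x$ is the only fixed point. In a neighbourhood of $\bar x$ in $\mathbb R^N$,
\[
x-\Phi(x)=(-B^1(x),-B^2(x),x^3,\dots,x^N),
\]
and the Jacobian determinant at $\bar x$ equals $-\alpha_1\alpha_2<0$. So the Brouwer degree of ${\rm id}-\Phi$ on a large ball is $-1$. Since $\Phi$ is bounded, the homotopy ${\rm id}-s\Phi$, $s\in[0,1]$, shows that this degree is $1$. This contradiction proves the first claim.

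Finally, the set of pairs (table, $x$) which satisfy the conclusion is closed, and its sections are nonempty and compact. The lexicographically smallest point of the section is a Borel selection. \fin

Assume now (H). By dominated convergence we can fix $T\in\N$ such that
\begin{equation}\label{tail}
\Delta^i:=\Big(\sup_{t\geq T}X^{i,\{i\}}_t-\xi^i\Big)^+\quad\mbox{satisfies}\quad\E[\Delta^i]\leq\eta\quad\mbox{for all }i .
\end{equation}
We define a profile $x$ and adapted processes $U^i$ as follows.

(i) $x_t=0$ for $t\geq T$, and $U^i_T=\E_T[\xi^i]$.

(ii) For $t=T-1,\dots,0$:

\qquad(a) complete the table $(X^{i,I}_t)$ with $X^{i,\emptyset}_t=\E_t[U^i_{t+1}]$ ;

\qquad(b) take $x_t$ from Lemma \ref{oneperiod}, and let $Y^i_t$, $Z^i_t$ be the values of $Y^i$, $Z^i$ at $x_t$ ;

\qquad(c) put $U^i_t=Z^i_t$ if $x^i_t<1$, and $U^i_t=Y^i_t\vee Z^i_t$ if $x^i_t=1$.

\noindent By induction $|U^i_t|\leq1$, so the scheme is well defined.

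\begin{propo}\label{scheme}
For $t<T$ and $i\in\cJ$:

(i) $Z^i_t\leq U^i_t$ and $Y^i_t\leq U^i_t+\eta$ ;

(ii) $Z^i_t=U^i_t$ if $x^i_t<1$, and $Y^i_t\geq U^i_t-\eta$ if $x^i_t>0$.

\noindent Moreover $\cC(x)\leq2/h$.
\end{propo}
\pf Claims (i) and (ii) follow from (\ref{stable}) and step (c). At a random date we have $|x_t|\geq h$, so that $S_t-S_{t+1}\geq(1-e^{-h})S_t\geq hS_t/2$. It remains to sum over $t$. \fin

\section{Existence of an $\eps$-Nash equilibrium point with few random dates}

\begin{lem}\label{verif}
The profile $x$ given by the scheme is a $3\eta$-\NEP.
\end{lem}
\pf Let player $i$ use a strategy $y$ against $x^{-i}$, and let $W_t$ be her expected payoff, given $\cF_t$, in the game started at date $t$. For $t<T$,
\[
W_t=y_tY^i_t+(1-y_t)\Big(Z^i_t+w^i_\emptyset(x_t)\,\E_t[W_{t+1}-U^i_{t+1}]\Big).
\]
The other players do not stop from $T$ on, so $W_T\leq U^i_T+\E_T[\Delta^i]$. By Proposition \ref{scheme}-(i) and backward induction, $W_t\leq U^i_t+\eta+\E_t[\Delta^i]$. If $y=x^i$ then $W_T=U^i_T$, and Proposition \ref{scheme}-(ii) gives in the same way $W_t\geq U^i_t-\eta$. We conclude by taking expectations at $t=0$ and using (\ref{tail}). \fin

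The choice $\eta=\eps/3$ yields the upper bounds.

\begin{theorem}\label{upper}
Assume (H) and let $0<\eps\leq\delta$. The game has an $\eps$-\NEP\ whose cost is at most
\[
\frac{24\,\delta}{\eps}\ \mbox{ in Case 1},\qquad24\max\Big(\frac\delta\eps,\frac1{\sqrt\eps}\Big)\ \mbox{ in Case 2},\qquad\frac{24}{\eps}\ \mbox{ in Case 3}.
\]
\end{theorem}

\begin{rem}\label{unbounded}
In Case 1 the bound on the payoffs has not been used. The first estimate therefore holds for integrable payoffs.
\end{rem}

We close this section with games which need not satisfy (H). For fixed $N$ the order $1/\eps$ remains sufficient as soon as approximate equilibria exist, and the bound then holds on every path.

\begin{propo}\label{sparse}
Let $0<\eps\leq1$. If a game with payoffs in $[-1,1]$ has an $(\eps/2)$-\NEP, then it has an $\eps$-\NEP\ in which, almost surely, each player has at most $35N(N+1)/\eps$ dates $t$ with $x^i_t>0$.
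\end{propo}
\pf Let $k=\lceil34N/\eps\rceil$. Given a profile and a player $i$, we replace $x^i$ by a strategy with at most $k(N+1)$ such dates, while no regret increases by more than $17/k$. Doing so for $i=1,\dots,N$ proves the claim.

First restrict $u$ in (\ref{quantile}) to the points $(r-\frac12)/M$, $r=1,\dots,M$. For each $\omega$ the sets $\{u:\tau(u)=t\}$, $t\in\N\cup\{\infty\}$, are intervals. So the conditional law of the stopping date converges in total variation as $M\to\infty$. For a large multiple $M$ of $k$, the regrets increase by at most $1/k$. Player $i$ now draws uniformly one of the stopping times $\tau_1\leq\dots\leq\tau_M$. Split the indices into $k$ consecutive blocks $L_1,\dots,L_k$ of equal size, and let $\alpha_l$ and $\beta_l$ be the first and the last stopping time of block $l$.

Let $\varphi_i(\tau)$ be the payoff of $i$, given $\cF$, when she uses $\tau$. For $j\neq i$, let $\varphi_j(\zeta,\tau)$ be the payoff of $j$, given $\cF$, when in addition $j$ uses the stopping time $\zeta$. For $r\in L_l$, let $z_r\in\mathbb R^N$ be the conditional expectation, given $\cF_{\alpha_l}$, of the vector with coordinates $\varphi_i(\tau_r)$ and $\varphi_j(\infty,\tau_r)$, $j\neq i$. By Carath\'eodory's theorem there are weights $\nu_r\geq0$, $r\in L_l$, at most $N+1$ of which are nonzero, such that
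\[
\sum_{r\in L_l}\Big(\nu_r-\frac1M\Big)=0\qquad\mbox{and}\qquad\sum_{r\in L_l}\Big(\nu_r-\frac1M\Big)z_r=0 .
\]
The lexicographically smallest choice is $\cF_{\alpha_l}$-measurable. The process $\sum_r\nu_r1_{\{\tau_r\leq t\}}$ is then adapted. It is the conditional distribution function of the stopping date under a strategy which uses at most $k(N+1)$ dates. The payoff and the regret of $i$ are unchanged.

For $j\neq i$, the payoff of a stopping time $\zeta$ changes by $\E[\sum_le_l(\zeta)]$, where
\[
e_l(\zeta)=\sum_{r\in L_l}\Big(\nu_r-\frac1M\Big)\varphi_j(\zeta,\tau_r),\qquad|e_l(\zeta)|\leq\frac2k .
\]
We have $e_l(\zeta)=0$ if $\zeta<\alpha_l$ or $\alpha_l=\beta_l$, and $e_l(\zeta)=e_l(\infty)$ if $\zeta>\beta_l$. Hence $e_l(\zeta)=1_{\{\zeta\geq\alpha_l\}}e_l(\infty)$, unless $\alpha_l\leq\zeta\leq\beta_l$ and $\alpha_l<\beta_l$. For each $\omega$ at most two blocks are exceptional. Moreover $\E[1_{\{\zeta\geq\alpha_l\}}e_l(\infty)]=0$, because $\{\zeta\geq\alpha_l\}\in\cF_{\alpha_l}$. So the payoff of every strategy of $j$ changes by at most $8/k$, and her regret by at most $16/k$. \fin

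\begin{rem}
Every game with integrable payoffs has an $\eps$-\NEP\ for all $\eps>0$ if $N=2$ (Shmaya and Solan 2004, Theorem 2.2) or $N=3$ (Simon et al 2026, Theorem 2.12). These authors take $\xi=0$, to which one reduces by subtracting $\E_t[\xi^i]$ from $X^{i,I}_t$. Thus for $N\leq3$ and payoffs in $[-1,1]$, a cost $O(1/\eps)$ is achievable without (H).
\end{rem}

\section{Lower bounds through two examples}

\subsection{The common structure of the examples}

In both examples the filtration is trivial and there is a horizon $n\geq1$: all payoffs at dates $t\geq n$, and $\xi$, are equal to $0$. In particular (H) holds. Players $1,2,3$ are called \emph{active}, and the others, if any, \emph{passive}. At a date $t<n$:

(i) a player who does not stop receives $0$ ;

(ii) a passive player who stops receives $-1$ ;

(iii) an active player $i\in I$ receives $0$ if $I$ contains a passive player, and $f^i_t(1_I)$ otherwise.

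\noindent Here $f^i_t$ is a function of $(x^1,x^2,x^3)$ which is affine in each variable and does not depend on $x^i$. If $N=2$, player 3 is absent and $x^3=0$. The inequalities of (A) which involve a passive player hold. For active $i\neq j$ they read $f^i_t(1_{\{j\}})\leq0$.

Let $x$ be an $\eps$-\NEP. From now on $f^i_t$ stands for $f^i_t(x^1_t,x^2_t,x^3_t)$, and sums over $t$ are over $t<n$. For an active player $i$ we set
\[
G^i_t=\prod_{j\geq4}\prod_{s\leq t}(1-x^j_s)\prod_{j\leq3,\,j\neq i}\ \prod_{s<t}(1-x^j_s),\qquad G_t=G^i_t\prod_{s<t}(1-x^i_s),\qquad\mu^i_t=G_tx^i_t .
\]
The sequences $G^i$ and $G$ are non-increasing. The number $G_t\leq S_t$ is the probability that the game reaches $t$ and no passive player stops there, and $S_{t+1}=G_t\prod_{i\leq3}(1-x^i_t)$. Player $i$ earns $G^i_tf^i_t$ by stopping at $t<n$, and $0$ by stopping later or never. Her payoff and her best reply value are therefore
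\[
\gamma_i=\sum_t\mu^i_tf^i_t\qquad\mbox{and}\qquad b_i=0\vee\max_{t<n}G^i_tf^i_t .
\]

\begin{lem}\label{basic}
For every active player $i$ and every $t<n$:

(i) $G_tf^i_t\leq b_i\leq\gamma_i+\eps$ ;

(ii) $\sum_s\mu^i_s(f^i_s)^-\leq\eps$ ;

(iii) $\sum_s(S_s-G_s)\leq N\eps$.

\noindent Consequently $1-N\eps-\sum_{s<t}(G_s-S_{s+1})$ is a lower bound for $G_t$ if $t<n$, and for $S_t$ if $t\leq n$.
\end{lem}
\pf Claim (i) holds since $0\leq G_t\leq G^i_t$ and $b_i\geq0$. Next, $\sum_s\mu^i_s(f^i_s)^+$ is an average of $0$ and of the numbers $G^i_s(f^i_s)^+$. So it is at most $b_i\leq\gamma_i+\eps$, which is (ii). A passive player obtains $0$ by never stopping. Hence she belongs to the terminating coalition, at a date before $n$, with probability at most $\eps$. This gives (iii), and the last claim follows by telescoping. \fin

\subsection{First example: three relaxed inequalities}

Let $N\geq3$ and read the indices of active players modulo 3. We take
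\[
f^i_t=d-x^{i+1},\qquad d=200\,\eps,\qquad n=\Big\lfloor\frac1{50d}\Big\rfloor .
\]
Each player earns a small reward $d$ by stopping, and loses $1$ if her successor stops at the same date. Only the three pairs $(i,i-1)$ violate (A), and $(A_{3,\delta})$ holds if $d\leq\delta$.

\begin{propo}\label{cycle}
Assume $200\eps\leq\delta$ and $N\eps\leq10^{-4}$. In every $\eps$-\NEP\ of this game, each active player randomizes at each date $t<n$, and $\cC(x)\geq\frac56\lfloor10^{-4}/\eps\rfloor$.
\end{propo}
\pf Let $\rho_i=\sum_t\mu^i_t(1-x^{i+1}_t)$. This is the probability that the game is ended before $n$ by a coalition of active players which contains $i$ but not $i+1$. These three events are disjoint, so $\rho_1+\rho_2+\rho_3\leq1$. Since $f^i_t\leq d(1-x^{i+1}_t)$, we have $b_i\leq d(\rho_i+\frac1{200})$.

For $v\in(0,1)$, the set $Q_v=\{t<n:G_t\geq v\}$ is an initial interval of dates. We claim that
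\begin{equation}\label{claim}
\rho_i+\frac1{200}\leq\frac{5v}6\quad\Longrightarrow\quad x^{i+1}_t\geq\frac d6\ \mbox{ on }Q_v\quad\mbox{and}\quad\sum_{t\in Q_v}\mu^{i+2}_t\leq\frac1{20}.
\end{equation}
Indeed $G_t(d-x^{i+1}_t)\leq b_i\leq5dv/6$, which gives the first conclusion. Lemma \ref{basic}-(ii) for player $i+1$ then yields $\frac d6\sum_{t\in Q_v}G_t(x^{i+2}_t-d)^+\leq\eps$. Therefore
\[
\sum_{t\in Q_v}\mu^{i+2}_t\leq nd+\frac{6\eps}d\leq\frac1{50}+\frac3{100}=\frac1{20}.
\]

Suppose that $\rho_j>2/3$ for some $j$. Then $\rho_{j+1}<1/3$, and (\ref{claim}) applies with $i=j+1$ and $v=1/2$. So the sum of $\mu^j_t$ over $Q_{1/2}$ is at most $1/20$. Since $\mu^j_t\leq G_t-G_{t+1}$, its sum over the remaining dates is at most $1/2$. Thus $\rho_j\leq11/20$, a contradiction.

Hence $\rho_i\leq2/3$ for all $i$, and (\ref{claim}) applies to the three players with $v=5/6$. It gives $\sum_{t\in Q_{5/6}}(G_t-S_{t+1})\leq3/20$. By Lemma \ref{basic}, the first date $t<n$ outside $Q_{5/6}$ would satisfy $G_t\geq1-10^{-4}-3/20>5/6$. So there is no such date, and the same estimate gives $S_n>5/6$. Therefore $d/6\leq x^i_t<1$ and $S_t\geq5/6$ for all $i\leq3$ and $t<n$. \fin

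\subsection{Second example: one relaxed inequality}

We write $(p,q,r)$ for $(x^1,x^2,x^3)$. Let $0<\lambda\leq10^{-3}$, $0<d\leq\min(\lambda,\delta)$ and $n\geq1$, and assume $N\eps\leq\lambda^2$. We put
\[
g=\frac\eps\lambda,\qquad\sigma=\frac{\lambda^2}{n^2},\qquad\ell_t=\sigma(n-t),
\]
and
\[
f^1_t=\ell_t-\frac{q+r}2,\qquad f^2_t=p\,(d+\lambda r)-g(1-p),\qquad f^3_t=\lambda pq-g(1-p).
\]
The payoffs of the active players at a date $t<n$ are thus the following.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{|c|c|c|c|c|c|c|c|}\hline
i\ \backslash\ I&\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}&\{1,2,3\}\\\hline
1&\ell_t&0&0&\ell_t-\frac12&\ell_t-\frac12&0&\ell_t-1\\\hline
2&0&-g&0&d&0&-g&d+\lambda\\\hline
3&0&0&-g&0&0&-g&\lambda\\\hline
\end{array}
\]
The only violation of (A) is $X^{2,\{1,2\}}_t=d>0=X^{2,\{1\}}_t$, so $(A_{1,\delta})$ holds.

The mechanism is this. Player 1 would like to stop early, and only the risk of a collision can hold her back. Players 2 and 3 pay for creating this risk. If player 1 stops with a substantial probability while one of them creates it, the other one wants to join in.

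We set $y_t=(q_t+r_t)/2$, $a^2_t=\mu^1_t(d+\lambda r_t)$ and $a^3_t=\lambda\mu^1_tq_t$. Then
\begin{equation}\label{gain}
G_tf^i_t=a^i_t-g\,G_t(1-p_t),\qquad i=2,3 .
\end{equation}
A date is called \emph{heavy} if $y_t>2\ell_0$. At such a date $f^1_t\leq-y_t/2$, so Lemma \ref{basic}-(ii) gives
\begin{equation}\label{heavy}
\sum_{t\ {\rm heavy}}\mu^1_ty_t\leq2\eps .
\end{equation}

\begin{lem}\label{small}
For $i\in\{2,3\}\cap\cJ$ and $t<n$,
\[
b_i\leq(1+13\lambda)\eps,\qquad a^i_t\leq2g,\qquad\sum_s\mu^i_s(1-p_s)\leq2\lambda .
\]
Moreover $1-5\lambda-\sum_{s<t}\mu^1_s$ is a lower bound for $G_t$ if $t<n$, and for $S_t$ if $t\leq n$.
\end{lem}
\pf Let $\Gamma_i=\sum_tx^i_ta^i_t$. By (\ref{gain}) and Lemma \ref{basic}-(i),
\[
a^i_t\leq b_i+g,\qquad\gamma_i=\Gamma_i-g\sum_t\mu^i_t(1-p_t),\qquad b_i\leq\Gamma_i+\eps .
\]
We have $x^i_ta^i_t\leq4\lambda\mu^1_ty_t$, so by (\ref{heavy}) the heavy dates contribute at most $8\lambda\eps$ to $\Gamma_i$. At the other dates $x^i_t\leq4\ell_0=4\lambda^2/n$. Hence
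\[
\Gamma_i\leq8\lambda\eps+4\lambda^2(b_i+g)\leq12\lambda\eps+4\lambda^2(\Gamma_i+\eps),
\]
and $\Gamma_i\leq13\lambda\eps$. The first two estimates follow. The third one follows from $\gamma_i\geq-\eps$. For the last claim we use Lemma \ref{basic} together with
\begin{equation}\label{drop}
G_s-S_{s+1}\leq\mu^1_s+(\mu^2_s+\mu^3_s)(1-p_s).
\end{equation}
\fin

The first choice of the parameters works for every $N\geq2$.

\begin{propo}\label{ratio}
Take $d=\lambda\delta$ and $n=\lfloor\lambda^3\delta/\eps\rfloor$, and assume $n\geq1$. Then every $\eps$-\NEP\ satisfies $\cC(x)\geq n/4$.
\end{propo}
\pf Since $d\mu^1_t\leq a^2_t\leq2g$, we have $\sum_t\mu^1_t\leq2ng/d\leq2\lambda$. So $G_t$ and $S_{t+1}$ are at least $1-7\lambda$ for all $t<n$. On the other hand $\ell_0=\lambda^2/n\geq\eps/\lambda$, and therefore $b_1\leq\eps+\ell_0\sum_t\mu^1_t\leq3\lambda\ell_0$. If $y_t=0$ at some date $t\leq n/2$, then $b_1\geq G_t\ell_t\geq(1-7\lambda)\ell_0/2$, which is impossible. All the dates $t\leq n/2$ thus satisfy $y_t>0$ and $S_{t+1}>0$. They are random, and $\cC(x)\geq(1-7\lambda)n/2$. \fin

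The second choice uses player 3, and the violation $d$ barely exceeds $\eps$.

\begin{propo}\label{root}
Let $N\geq3$. Take $d=(1+30\lambda)\eps$, assumed to be at most $\delta$, and $n$ such that
\begin{equation}\label{choice}
4\eps n^2(1+\log n)\leq\lambda^5 .
\end{equation}
Then every $\eps$-\NEP\ satisfies $\cC(x)\geq(n-1)/2$.
\end{propo}
\pf Note that $d\leq N\eps\leq\lambda$, as required. Let $t_0$ be the last date $t<n$ such that $G^1_t(\ell_t+\sigma/2)\geq b_1$. It exists, because either $b_1=0$ or $b_1=G^1_tf^1_t\leq G^1_t\ell_t$ for some $t$.
\medskip

\noindent\underline{Step 1}: The game reaches $t_0$ with high probability. Let $t<t_0$ be such that $G^1_t>0$. Then
\[
G^1_t(\ell_t-y_t)\leq b_1\leq G^1_{t_0}(\ell_{t_0}+\sigma/2)\leq G^1_t(\ell_{t_0}+\sigma/2),
\]
and thus
\begin{equation}\label{deter}
y_t\geq\sigma(t_0-t)/2 .
\end{equation}
By Lemma \ref{small}, $2\lambda\mu^1_ty_t\leq a^2_t+a^3_t\leq4g$. Since $\mu^1_t=0$ when $G^1_t=0$, we deduce from (\ref{deter}) and (\ref{choice}) that
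\[
\sum_{t<t_0}\mu^1_t\leq\frac{4\eps}{\lambda^2\sigma}\sum_{t<t_0}\frac1{t_0-t}\leq\frac{4\eps n^2(1+\log n)}{\lambda^4}\leq\lambda .
\]
Hence $G_t\geq1-6\lambda$ for all $t\leq t_0$. In particular (\ref{deter}) holds for all $t<t_0$.
\medskip

\noindent\underline{Step 2}: We have $t_0=n-1$. Suppose instead that $t_0+1<n$. Any pure strategy of player 1 which stops after $t_0$, or never, earns at most
\[
G^1_{t_0+1}\ell_{t_0+1}\leq b_1-\sigma G^1_{t_0+1}/2,
\]
by the definition of $t_0$. She uses such a strategy with probability $\prod_{s\leq t_0}(1-p_s)$, so her regret is at least $\sigma G_{t_0+1}/2$. Thus $G_{t_0+1}\leq2\eps/\sigma\leq\lambda^3$, and Lemma \ref{basic}-(iii) gives $S_{t_0+1}\leq2\lambda^2$. By (\ref{drop}), Lemma \ref{small} and Step 1,
\[
\mu^1_{t_0}\geq G_{t_0}-S_{t_0+1}-4\lambda\geq1-11\lambda .
\]
Then (\ref{heavy}) implies $y_{t_0}\leq\max(2\ell_0,4\eps)\leq1/4$. So $(1-q_{t_0})(1-r_{t_0})\geq1/2$, and $G_{t_0}(1-p_{t_0})\leq2S_{t_0+1}\leq4\lambda^2$. We now let player 2 stop at $t_0$. By (\ref{gain}),
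\[
b_2\geq d(1-11\lambda)-4\lambda^2g=(1+15\lambda-330\lambda^2)\eps>(1+13\lambda)\eps,
\]
which contradicts Lemma \ref{small}.
\medskip

By the two steps, every date $t<n-1$ satisfies $y_t>0$ and $S_t\geq S_{t+1}\geq1-6\lambda$. These dates are random, and the result follows. \fin

\subsection{The main result}

We can now gather the estimates.

\begin{theorem}\label{main}
Let $N\geq2$, $m\geq1$ and $0<\delta\leq1$, and write $\kappa=\kappa_{N,m}(\delta,\eps)$.

\noindent(a) If $\eps>\delta$, then $\kappa=0$.

\noindent(b) For every $\theta\in(0,1)$ there is $c_\theta>0$ such that, if $N\geq3$ and $0<\eps\leq\min(\theta\delta,c_\theta/N)$, then
\[
\kappa\geq\frac{c_\theta}{\sqrt{\eps\log(1/\eps)}} .
\]
(c) There is an absolute constant $c>0$ such that, for $0<\eps\leq c\min(\delta,1/N)$,
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{rcll}
\displaystyle c\,\frac\delta\eps&\leq\ \kappa\ \leq&\displaystyle24\,\frac\delta\eps&\mbox{if }N=2\,;\\
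\displaystyle c\max\Big(\frac\delta\eps,\frac1{\sqrt{\eps\log(1/\eps)}}\Big)&\leq\ \kappa\ \leq&\displaystyle24\max\Big(\frac\delta\eps,\frac1{\sqrt\eps}\Big)&\mbox{if }N\geq3,\ m\leq2\,;\\
\displaystyle\frac c\eps&\leq\ \kappa\ \leq&\displaystyle\frac{24}\eps&\mbox{if }N\geq3,\ m\geq3 .
\end{array}
\]
All the lower bounds are witnessed by deterministic games with finite horizon.
\end{theorem}
\pf Part (a) is Corollary \ref{pure}. For (b), choose $\lambda\leq10^{-3}$ with $(1+30\lambda)\theta\leq1$, and
\[
n=\Big\lfloor\frac{\lambda^{5/2}}{4\sqrt{\eps\log(1/\eps)}}\Big\rfloor .
\]
If $c_\theta$ is small enough, then $N\eps\leq\lambda^2$, $n\geq2$ and $1+\log n\leq2\log(1/\eps)$. So (\ref{choice}) holds and Proposition \ref{root} applies. In (c), the upper bounds are those of Theorem \ref{upper}. The lower bounds follow from Proposition \ref{ratio} with $\lambda=10^{-3}$, from (b) with $\theta=1/2$, and from Proposition \ref{cycle}. \fin

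Theorem \ref{hhm} requires no normalization of the payoffs. In that setting the result takes the following form.

\begin{cor}
Fix $0<\eps<\delta$ and consider the games with integrable payoffs which satisfy $(A_{1,\delta})$ and (H). If $N=2$, each of them has an $\eps$-\NEP\ of cost at most $24\delta/\eps$. If $N\geq3$, then for every $k$ one of them, deterministic and with finite horizon, has no $\eps$-\NEP\ of cost less than $k$.
\end{cor}
\pf The first claim is Remark \ref{unbounded}. For the second, let $\theta=\eps/\delta$. Take the game which proves Theorem \ref{main}-(b) for a small $\eps'$ and $\delta'=\eps'/\theta$, and multiply its payoffs by $\eps/\eps'$. \fin

\paragraph*{Remark}
\begin{itemize}
\item[(1)] By Case 1 of Theorem \ref{upper}, the term $\eps^{-1/2}$ disappears for $m\leq2$ if no player gains more than $\delta$ by joining a coalition of any size. In the second example it is produced by the last column of the table.
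\item[(2)] Some restriction on $N\eps$ is necessary. Suppose that $(1-\eps/4)^{N-1}\leq\eps/4$. Let nobody stop after date $0$, and at date $0$ play an equilibrium of the one-period game restricted to $x^i\geq\eps/4$. Each regret is at most $\eps/2+2(1-\eps/4)^{N-1}\leq\eps$, so one random date is enough.
\item[(3)] Two points are left open. We have not removed the factor $\sqrt{\log(1/\eps)}$ between the bounds for $N\geq3$ and $m\leq2$. Also, the upper bounds of Cases 1 and 2 are proved under (H) only.
\end{itemize}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Budinich M, Fortnow L (2011) Repeated matching pennies with limited randomness. arXiv:1102.1096.
\item Dynkin EB (1969) Game variant of a problem on optimal stopping. Soviet Math Dokl 10:270--274.
\item Flesch J, Thuijsman F, Vrieze K (1997) Cyclic Markov equilibria in stochastic games. Int J Game Theory 26:303--314.
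\item G\"ul F, Pearce D, Stacchetti E (1993) A bound on the proportion of pure strategy equilibria in generic games. Math Oper Res 18:548--552.
\item Hamad\`ene S, Hassani M (2014) The multi-player nonzero-sum Dynkin game in discrete time. Math Methods Oper Res 79:179--194.
\item Hamad\`ene S, Hassani M, Morlais MA (2022) $\eps$-Nash equilibria of a multi-player nonzero-sum Dynkin game in discrete time. arXiv:2201.03562.
\item Hub\'a\v cek P, Naor M, Ullman J (2015) When can limited randomness be used in repeated games? arXiv:1507.01191.
\item Lipton RJ, Markakis E, Mehta A (2003) Playing large games using simple strategies. Proc 4th ACM Conference on Electronic Commerce, 36--41.
\item Rosenberg D, Solan E, Vieille N (2001) Stopping games with randomized strategies. Probab Theory Relat Fields 119:433--451.
\item Shmaya E, Solan E (2004) Two-player nonzero-sum stopping games in discrete time. Ann Probab 32:2733--2764.
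\item Simon RS, Solan E, Tomkowicz G (2026) Multiplayer stopping games with a conditionally atomless filtration. arXiv:2611.07184.
\item Solan E, Tsirelson B, Vieille N (2012) Random stopping times in stopping problems and stopping games. arXiv:1211.5802.
\item Solan E, Vieille N (2001) Quitting games. Math Oper Res 26:265--285.
\end{list}}

\end{document}
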